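# Level-set regression with matrix-valued predictors becomes parametric with three labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression of a categorical label on a matrix-valued predictor when every weighted comparison of two labels has a linear Bayes rule. For two labels, this is the infinite-dimensional sign-representable model of Lee, Li, Zhang and Wang. We ask what remains of that model with $K\ge3$ labels. A single crossing of two decision boundaries, anywhere in a convex domain, turns out to force the whole regression function into an explicit finite-dimensional family. No differentiability is assumed. With three labels the solutions are indexed by plane cubic curves, and the log-odds can be elliptic integrals. With four or more labels, only a projective logistic model and a power model remain. Consequently, low-rank two-way sparse boundaries can no longer change their features from level to level. For these models we construct an estimator whose $L_1$ error has order $\sqrt{Kr(s_1+s_2)\log(nd)/n}$ under every design. This rate is minimax optimal up to the logarithm.

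*Keywords:* Multiclass probability estimation, level sets, sparse and low-rank models, web geometry, minimax rates

## 1 Introduction

Lee, Li, Zhang and Wang (2021) estimate a binary regression function by aggregating weighted classifiers. Their model asks that every level set be a halfspace with a low-rank, two-way sparse coefficient matrix. The link is unspecified, and the coefficient matrix may change with the level. The model is nonparametric, and their error bound has order $n^{-1/3}$ for typical smooth links.

Many labels have more than two values. The level-set method extends by running the binary procedure on each pair of labels, and the corresponding model makes the halfspace assumption for each pair. These assumptions interact, because the log-odds around any three labels sum to zero:

$$\log\frac{\mu_1}{\mu_2}+\log\frac{\mu_2}{\mu_3}+\log\frac{\mu_3}{\mu_1}=0 .$$

We determine which regression functions satisfy all of them at once.

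### 1.1 Our contributions

First, we classify the multiclass models. Either no two decision boundaries cross, or the regression function belongs on its entire domain to one of three explicit families. One family, built from cubic curves, is needed only when $K=3$.

Second, we show that a crossing fixes the features. The regression function then depends on the predictor through at most $K$ low-rank sparse traces. A binary model can use arbitrarily many.

Third, we obtain the minimax rate of crossing models up to a logarithm. The rate is $n^{-1/2}$, with no margin condition, no bound on the coefficients, and no assumption on the design. For three labels, the proof uses the chord construction on a cubic to generate a whole series of classifiers from nine of them.

### 1.2 Related work

#### 1.2.1 Probability estimation through classification

Wang, Shen and Liu (2008) estimate binary probabilities from weighted large-margin classifiers. Kalai (2007) gives an efficient algorithm for Lipschitz functions with halfspace level sets. Multiclass procedures are developed by Wu, Zhang and Liu (2010), Wang, Zhang and Wu (2019), and Zeng and Zhang (2022). Their consistency results assume a sufficiently rich space of classifiers. We know of no earlier description of the multiclass models for which linear classifiers suffice. The power family below is familiar in discrete choice (Fosgerau and Bierlaire, 2009).

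#### 1.2.2 Webs of straight lines

The closest mathematical result is the theorem of Graf and Sauer (1924); see also Blaschke and Bol (1938) and Pereira and Pirio (2015). It says that three transversal families of lines in the plane, which are level lines of functions with zero sum, are dual to arcs of one cubic curve. Agafonov (2018, 2020) proves it through a cubic first integral of the geodesic flow, and we use the same integral.

We claim no novelty for this local planar statement, although we include a proof under our hypotheses. Our reduction to the plane is a variant of the classical trisecant argument. The new steps are the propagation from one crossing to the whole domain, the classification for every $K\ge4$, and the statistical theory.

### 1.3 Notation and organization

Throughout, $\mathcal X\subset\mathbb R^{d\times d}$ is nonempty, open and convex. The sign function takes the values $-1,0,1$. Let $\mathcal F(r,s_1,s_2)$ consist of the functions $X\mapsto\langle X,B\rangle+b$ for which $B$ has rank at most $r$, at most $s_1$ nonzero rows, and at most $s_2$ nonzero columns. We assume $1\le r\le s_1,s_2\le d$ and $s_1s_2\ge2$. We write $\|\mu-\nu\|_1=\mathbb E\sum_k|\mu_k(X)-\nu_k(X)|$, and $\lesssim$ hides a universal constant.

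Section 2 poses the questions, and Section 3 gives the classification. Sections 4 and 5 present the estimator and its accuracy. Proofs are in the Appendix.

## 2 Three questions on multiclass level sets

Let $y\in[K]$ and $\mu_k(X)=\mathbb P(y=k\mid X)$. We assume that every $\mu_k$ is positive on $\mathcal X$. We also assume that no two are proportional, since such labels can be merged. Put $u_{jk}=\log(\mu_j/\mu_k)$. With positive label weights $\pi_1,\dots,\pi_K$, the Bayes rule prefers $j$ to $k$ on the level set $\{u_{jk}>\log(\pi_k/\pi_j)\}$.

**Definition 1.** A function $f:\mathcal X\to\mathbb R$ is *sign-representable* if each of the sets $\{f>t\}$ and $\{f<t\}$ equals $\{X\in\mathcal X:\ell(X)>0\}$ for some affine, possibly constant, function $\ell$. We call $\mu$ a *model* if every $u_{jk}$ is sign-representable. It is an *$(r,s_1,s_2)$-model* if every $\ell$ can be taken in $\mathcal F(r,s_1,s_2)$.

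This is the assumption of Lee et al., imposed at every level and for every ordered pair of labels. It implies continuity, but it allows kinks, plateaus and singular links.

**Definition 2.** A *wall* of $f$ is a nonempty boundary, relative to $\mathcal X$, of a set $\{f>t\}$ or $\{f<t\}$. A model is *crossing* if two distinct walls of its log-odds meet in $\mathcal X$. Otherwise it is *laminar*.

Laminar models vary in only one direction at each point. One triple junction of a Bayes classifier rules them out.

**Proposition 1.** A laminar model is constant on each wall and locally constant off the walls. A model is crossing in each of the following cases.

1. Two log-odds have linearly independent gradients at some point.
2. For some weights, three of the regions $D_k=\{\pi_k\mu_k>\max_{j\ne k}\pi_j\mu_j\}$ have a common boundary point in $\mathcal X$.

**Question 1.** What are the crossing models?

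**Question 2.** Can their active rows and columns change with the level?

**Question 3.** How accurately can they be estimated?

## 3 From one crossing to a parametric model

### 3.1 Three families

Let $\ell_0,\ell_1,\dots$ denote affine functions. Two families exist for every $K$:

$$\text{projective logistic:}\qquad \mu_k\propto\exp(\ell_k/\ell_0),\quad \ell_0>0\text{ on }\mathcal X; \tag{1}$$

$$\text{power:}\qquad \mu_k\propto \ell_k^{\gamma},\quad \gamma\ne0,\ \ \ell_1,\dots,\ell_K>0\text{ on }\mathcal X. \tag{2}$$

Both satisfy Definition 1, because $u_{jk}-t$ has the sign of

$$\ell_j-\ell_k-t\ell_0\qquad\text{or}\qquad\gamma(\ell_j-e^{t/\gamma}\ell_k), \tag{3}$$

respectively.

For the third family, let $P$ be a real cubic form on $\mathbb R^3$. Let $\phi=(\ell_1,\ell_2,\ell_3)$ have linearly independent components, with $\ell_3>0$ on $\mathcal X$. Call $(P,\phi)$ *admissible* if, for every $X\in\mathcal X$, the restriction of $P$ to the plane $\phi(X)^\perp$ has three distinct real roots, counted up to scale. Consider the equation

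$$\dot\theta=\nabla P(\theta)\times\theta,\qquad |\theta|=1,\quad P(\theta)=0. \tag{4}$$

The flow preserves both constraints, so its solutions are real-analytic on all of $\mathbb R$.

**Definition 3.** For $K=3$, we call $\mu$ a *cubic model* if there are an admissible pair $(P,\phi)$ and solutions $\theta_{12},\theta_{23},\theta_{31}$ of (4) with the following properties. The vectors $\theta_{jk}(u_{jk}(X))$ are the three roots at $X$, and

$$\operatorname{sign}(u_{jk}(X)-t)=\operatorname{sign}\big(\theta_{jk}(t)\cdot\phi(X)\big)\quad\text{for all }X\in\mathcal X,\ t\in u_{jk}(\mathcal X). \tag{5}$$

**Example 1** (Roots as log-odds). On $\{X_{11}>3,\ |X_{12}|<2\}$, the polynomial $t^3-X_{11}t-X_{12}$ has one root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$. The roots sum to zero, so they can serve as $u_{12},u_{23},u_{31}$. The wall at level $t$ is $\{tX_{11}+X_{12}=t^3\}$. This is a crossing $(1,1,2)$-model. It is not of the form (1) or (2), since the wall equations of one pair span three dimensions.

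**Example 2** (Elliptic log-odds). Take $2P=\theta_2^2\theta_3-4\theta_1^3+g_2\theta_1\theta_3^2+g_3\theta_3^3$ with $g_2^3\ne27g_3^2$. Take $\phi=(X_{11},X_{12},1)$ on a domain where the pair is admissible. The walls are $\{\wp(t+c_{jk})X_{11}+\wp'(t+c_{jk})X_{12}+1=0\}$, where $\wp$ is the Weierstrass function and the $c_{jk}$ are complex constants.

### 3.2 The classification

**Theorem 1** (Three labels). *For $K=3$, the crossing models are exactly the cubic models. Every admissible pair $(P,\phi)$ occurs, and it determines $u_{12},u_{23},u_{31}$ up to their order and additive constants.*

**Theorem 2** (Four or more labels). *For $K\ge4$, every crossing model has the form (1) or (2) on all of $\mathcal X$.*

These statements are global. A model cannot be parametric near a triple junction and arbitrary farther away. The proof of Theorem 2 also shows that no fourth label can be added to Example 1 or Example 2.

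### 3.3 Sparse and low-rank boundaries

A binary $(1,1,2)$-model can use every column. On $(0,1)^{d\times d}$, define $u_{12}(X)$ as the root $t$ of $t=X_{11}+\sum_{j\ge2}\varepsilon_j(t)X_{1j}$. Here the $\varepsilon_j$ are nonzero $\frac12$-Lipschitz functions with disjoint supports in $(0,1)$. A crossing removes this freedom.

**Corollary 1** (Fixed features). A crossing $(r,s_1,s_2)$-model is a real-analytic function of at most $K$ members of $\mathcal F(r,s_1,s_2)$. For each pair of labels, the wall at level $t$ has the same active rows and columns for all $t\in u_{jk}(\mathcal X)$ outside a discrete set.

## 4 Estimation

Let $\mathcal M$ be the set of crossing $(r,s_1,s_2)$-models with $K\ge3$ labels. We observe an i.i.d. sample $(X_i,y_i)_{i=1}^n$ with $n\ge K$.

Counting parameters does not give a rate directly, because the cubic may degenerate and its log-odds are generally transcendental. We therefore work with series of classifiers. For $\nu\in\mathcal M$ with log-odds $u_{jk}$, define a probability vector $\bar\nu$ by

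$$\bar u_{jk}=\frac1{2n}\sum_{i=-n^2}^{n^2}\operatorname{sign}\Big(u_{jk}-\tau_{jk}-\frac in\Big),\qquad \bar\nu_j\propto\Big(1+\sum_{k\ne j}e^{\bar u_{kj}}\Big)^{-1}. \tag{6}$$

The offsets $\tau_{jk}=-\tau_{kj}\in[-1/n,1/n]$ may depend on $\nu$.

**Proposition 2** (Complexity of the series). The offsets can be chosen so that the following hold.

1. For every $\nu\in\mathcal M$, we have $\sup_X\sum_k|\bar\nu_k(X)-\nu_k(X)|\lesssim1/n$.
2. On any $n$ points of $\mathcal X$, the functions $\bar\nu$ have at most $\Gamma$ distinct restrictions, where $\log\Gamma\lesssim Kr(s_1+s_2)\log(nd)$.

Fix a countable subset of $\mathcal M$ that is dense under locally uniform convergence, and let $\mathcal G$ be its image under $\nu\mapsto\bar\nu$. Following the minimum distance principle of Yatracos (1985), we choose $\hat\mu\in\mathcal G$ to minimize, within $1/n$,

$$L_n(\nu)=\sup_{\nu',\nu''\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sum_{k=1}^K\big(\mathbb 1(y_i=k)-\nu_k(X_i)\big)\,\mathbb 1\big(\nu'_k(X_i)>\nu''_k(X_i)\big)\Big|. \tag{7}$$

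## 5 Statistical learning theory

**Theorem 3** (Accuracy for multiclass matrix regression). *For every distribution of $(X,y)$ on $\mathcal X\times[K]$, whether or not $\mu\in\mathcal M$,*

$$\mathbb E\|\hat\mu-\mu\|_1\le\underbrace{C\sqrt{\frac{Kr(s_1+s_2)\log(nd)}{n}}}_{\text{statistical error}}+\underbrace{3\inf_{\nu\in\mathcal M}\|\nu-\mu\|_1}_{\text{approximation error}},$$

*where $C$ is universal. Conversely, there is a design $\mathbb P_X$ under which every estimator $\tilde\mu$ satisfies*

$$\sup_{\mu\in\mathcal M}\mathbb E\|\tilde\mu-\mu\|_1\gtrsim\min\Big\{1,\sqrt{Kr(s_1+s_2)/n}\Big\}.$$

Unlike the binary bound of Lee et al., this bound involves no regularity index and no tradeoff in the number of levels. The crossing is necessary for the improvement. Laminar models include $\mu_k\propto\exp(k\,g(X_{11}))$ for every continuous increasing $g$, so they contain isotonic regression, whose rate is $n^{-1/3}$.

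## 6 Discussion

With two labels, halfspace level sets define a nonparametric model. With more labels and one crossing, they define a parametric model, and a series of separately fitted classifiers has far more freedom than it needs.

Our results require positive probabilities and an open convex domain. They cover binary networks only when the model is posited on such a domain containing them. We make no claim that (7) can be minimized efficiently.

Two questions remain open. The first is whether approximately flat level sets force $\mu$ to be close to one of our families. The second concerns the one-versus-all model, in which each $\mu_k$ is sign-representable. Appendix A applies to it when $K=3$, since the functions $\mu_k-\frac13$ sum to zero, but larger $K$ requires further work.

# Appendix

## A Three sign-representable functions with zero sum

In this section, $\mathcal X\subset\mathbb R^p$ is open and convex, and $f,g,h$ are sign-representable with $f+g+h=0$. A *crossing* is a point that lies on two distinct walls of these functions.

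**Lemma 1** (Walls).

(a) The function $f$ is constant on each of its walls, and its distinct walls are disjoint. A point lies on a wall of $f$ exactly when $f$ is not locally constant there.

(b) The function $f$ is monotone on segments. It is nonconstant on any open segment that meets one of its walls transversally.

(c) Fix $z$ on a wall of $f$. As $w\to z$, the wall of $f$ through $w$, if there is one, makes an angle $O(|w-z|)$ with the wall through $z$.

(d) The restriction of $f$ to an affine subspace $E$ is sign-representable. Its walls are the nonempty intersections with $E$ of the walls that do not contain $E\cap\mathcal X$.

*Proof.* By continuity, $f=t$ on a wall at level $t$. If the walls of $\{f>t\}$ and $\{f<t\}$ meet, then these disjoint halfspaces are opposite, so the walls coincide. The rest of (a), as well as (b) and (d), follows directly from Definition 1.

For (c), take a ball of radius $\rho$ about $z$ inside $\mathcal X$. A different wall through $w$ misses the disc of radius $\rho$ about $z$ in the wall through $z$. Hence the sine of the angle is at most $|w-z|/\rho$. □

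**Lemma 2.** At a crossing $x$, the three functions have pairwise distinct walls, and all nearby points are crossings. For $s$ near $f(x)$, the set $\{f=s\}$ is a wall whose two sides are $\{f>s\}$ and $\{f<s\}$.

*Proof.* Suppose that the walls $H_f\ne H_g$ pass through $x$. Take a short open segment $\sigma\subset H_g$ through $x$ that is transversal to $H_f$. Near $x$ on $\sigma$, the function $g$ is constant and $f$ is not. So $h$ has a wall through $x$, and it differs from $H_g$. By symmetry it differs from $H_f$.

By Lemma 1(c), walls of different functions through a point near $x$ are distinct. If one function is not locally constant at such a point, then neither is a second. Thus every point near $x$ that lies on a wall is a crossing.

In particular, each point of $\sigma$ lies on a wall of $f$ transversal to $\sigma$. So $f$ is strictly monotone on $\sigma$. For $s\in f(\sigma)$, the halfspaces $\{f>s\}$ and $\{f<s\}$ share a boundary point and are therefore opposite. This proves the last assertion. It also shows that every point near $x$ lies on a wall. □

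**Lemma 3** (Automatic smoothness). Let $p=2$. Near a crossing, $f,g,h$ are $C^2$ and $df\wedge dg\ne0$.

*Proof.* Place the crossing at the origin, with $f=g=h=0$ there and no wall through it parallel to the $x_1$-axis. For small $s,t$, the sets $\{f=s\}$, $\{g=t\}$ and $\{h=-s-t\}$ are lines

$$x_1=a_0(s)+a_1(s)x_2,\qquad x_1=b_0(t)+b_1(t)x_2,\qquad x_1=c_0(s+t)+c_1(s+t)x_2 .$$

Their coefficients are continuous by Lemmas 1(c) and 2, and their slopes are distinct. The three lines meet at the height $Y(s,t)=(b_0-a_0)/(a_1-b_1)$.

Replace $(s,t)$ by $(s+\delta,t-\delta)$, which keeps the third line fixed. Write $\Delta$ for increments and $Y^\delta$ for the new height. Subtraction gives

$$\Delta a_0+Y^\delta\Delta a_1=(c_1-a_1)\Delta Y,\qquad \Delta b_0+Y^\delta\Delta b_1=(c_1-b_1)\Delta Y .$$

Hence

$$\Delta a_0+Y^\delta\Delta a_1=\kappa\,(\Delta b_0+Y^\delta\Delta b_1),\qquad \kappa=\frac{c_1(s+t)-a_1(s)}{c_1(s+t)-b_1(t)}\ne0. \tag{8}$$

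Since the walls of $g$ are disjoint, $t\mapsto b_0(t)+b_1(t)x_2$ is strictly monotone, in the same direction for all small $x_2$. So $b_0$ and $b_1$ are differentiable almost everywhere. Fix two points of differentiability $t_1\ne t_2$.

We have $Y(s,t_1)\ne Y(s,t_2)$, so the two equations (8) can be solved for $\Delta a_0$ and $\Delta a_1$. Divide by $\delta$ and let $\delta\to0$. Then $a=(a_0,a_1)$ is differentiable at every small $s$. Its derivative is a rational function of $a(s)$, $c_1(s+t_1)$ and $c_1(s+t_2)$, with nonzero denominator. Thus $a$ is $C^1$ near $0$, and by symmetry so are $b$ and $c$. Repeating the argument shows that all three are $C^2$.

Now (8) gives $\dot a_0+Y\dot a_1=-\kappa(\dot b_0+Y\dot b_1)$ for all small $s,t$. The affine function $x_2\mapsto\dot a_0(s)+\dot a_1(s)x_2$ does not change sign near $0$, so it vanishes at a small $x_2$ only if $\dot a(s)=0$. The same holds for $b$. Therefore $\dot a_0(0)=0$ would imply $\dot a(0)=0$, and then $\dot b(t)=0$ for all small $t$, which is impossible.

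The implicit function theorem now shows that $f$ is $C^2$ with $df\ne0$. The same holds for $g$, and the two walls are distinct. □

**Lemma 4** (Propagation). Let $p=2$, and suppose that there is a crossing. Then every point is a crossing. Moreover, let $J=\det(\nabla f,\nabla g)$, and let a prime denote the derivative in a fixed direction $v$. Then $I=f'g'h'/J^2$ is constant on each line with direction $v$.

*Proof.* We first work on the open set of crossings. The Hessian of $f$ vanishes in the direction of its wall, so $f''=f'\alpha(v)$ for a linear form $\alpha$ that depends on the point. Similarly, $g''=g'\beta(v)$ and $h''=h'\omega(v)$. Write $\alpha=\alpha_1df+\alpha_2dg$, and likewise for $\beta$ and $\omega$.

The identity $f'\alpha(v)+g'\beta(v)=(f'+g')\omega(v)$ holds for all $v$. It gives $\omega_1=\alpha_1$ and $\omega_2=\beta_2$. By polarization, $2(df)'=\alpha(v)\,df+f'\alpha$, and similarly for $g$. Hence

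$$2J'=\big(\alpha(v)+\beta(v)+\alpha_1f'+\beta_2g'\big)J=(\alpha+\beta+\omega)(v)\,J .$$

Since $(f'g'h')'=(\alpha+\beta+\omega)(v)\,f'g'h'$, we obtain $I'=0$.

Suppose that a segment starting at a crossing $x$ has a first point $z$ that is not a crossing. None of $f,g,h$ is locally constant at $z$, so they have a common wall $H$ there. This wall cannot contain the crossing $x$. Thus $v=x-z$ is transversal to $H$.

At $z+\tau v$, for small $\tau>0$, the three walls make angles $O(\tau)$ with $H$. Each gradient therefore has length comparable to its derivative in the direction $v$. Since $|J|=|\det(\nabla f,\nabla h)|$ as well, we get

$$|J|\le C\tau|f'g'|,\qquad |J|\le C\tau|f'h'| .$$

Multiplying these inequalities gives $1\le C^2\tau^2|I|\,|f'|$. As $I$ is constant on the segment, $|f'|\ge c\tau^{-2}$ for some $c>0$. This is impossible, because $f$ is monotone on the segment and finite at $z$. □

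For $p=2$, put $\hat x=(x_1,x_2,1)$, and identify $\ell\in\mathbb R^3$ with the affine function $\ell\cdot\hat x$. Let $[\ell,m]$ be the third coordinate of $\ell\times m$. We say that independent vectors $F,G\in\hat x^\perp$ *split* $P$ at $x$ if

$$P(\ell)=\frac{[\ell,F]\,[\ell,G]\,[\ell,-F-G]}{[F,G]^2}\qquad\text{for all }\ell\in\hat x^\perp. \tag{9}$$

This condition is symmetric in $F$, $G$ and $-F-G$. If $P$ has three distinct real roots on $\hat x^\perp$, then each ordering of them gives exactly one splitting. Indeed, the roots determine $(F,G)$ up to a common factor, and the right side of (9) has degree $-1$ in that factor.

**Lemma 5** (The cubic). Let $p=2$.

(a) If there is a crossing, then one cubic form $P$ is split at every $x$ by $F_x=df_x(\cdot-x)$ and $G_x=dg_x(\cdot-x)$. For $s\in f(\mathcal X)$, the unit vector $\theta(s)$ with $\operatorname{sign}(\theta(s)\cdot\hat x)=\operatorname{sign}(f(x)-s)$ solves (4). The same holds for $g$ and $h$.

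(b) Every $P$ with three distinct real roots on each plane $\hat x^\perp$, $x\in\mathcal X$, arises in this way.

*Proof.* (a) With $F=F_x$ and $G=G_x$, the right side of (9) equals $I$ for $v=(-\ell_2,\ell_1)$. By Lemma 4, it does not depend on the choice of $x$ on the line $\{\ell=0\}$. It therefore defines a function $P$ that is a cubic form on each plane $\hat x^\perp$.

Choose $z_1,\dots,z_4\in\mathcal X$ with no three collinear. Take equations of the six lines $z_iz_j$ and of one further line through each $z_i$. A cubic form that vanishes at these ten vectors vanishes on the four planes $\hat z_i^\perp$, and so is zero. Since cubic forms have dimension ten, one of them agrees with $P$ at the ten vectors, and hence on the four planes. For $x$ off the six lines, it then agrees with $P$ in four directions of $\hat x^\perp$, and hence on $\hat x^\perp$. Continuity covers the remaining $x$.

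Differentiating (9) gives $\nabla P(F)\cdot m=[F,m]$ for $m\in\hat x^\perp$. Put $\theta=F/|F|$ and $m=\theta\times\hat x$. Then $F\times m=-|F|\hat x$, and so

$$(\nabla P(\theta)\times\theta)\cdot\hat x=-1/|F|. \tag{10}$$

On the other hand, differentiating $\theta(f(x))\cdot\hat x=0$ gives

$$\nabla f(x)=-(\theta_1,\theta_2)/(\dot\theta\cdot\hat x), \tag{11}$$

so $\dot\theta\cdot\hat x=-1/|F_x|$. Both $\dot\theta$ and $\nabla P(\theta)\times\theta$ lie in $\theta^\perp$. This plane is spanned by the vectors $\hat x$ with $x$ on the wall. The two vectors are therefore equal.

(b) The roots are simple and $\mathcal X$ is simply connected, so there is an analytic choice of splitting $(F_x,G_x)$. The set $\{|\theta|=1,\ P=0,\ \nabla P\ne0\}$ is a one-dimensional manifold whose components are orbits of (4). By (10), it contains $F_x/|F_x|$. We can thus write $F_x/|F_x|=\theta(f(x))$, with $\theta$ a solution of (4) and $f$ analytic.

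By (10) and (11), $df_x(\cdot-x)=F_x$. Define $g$ and $h$ in the same way from the other roots. Then $f+g+h$ is constant, and we shift $h$ to make it zero.

Along the line $\{F_x=0\}$, the vector $F_x$ remains a root of $P$. By continuity, it remains the root assigned to $f$. Hence $f$ is constant on any line along which its derivative vanishes at one point, and it is strictly monotone on every other line. It follows that $\operatorname{sign}(f(w)-f(x))=\operatorname{sign}(F_x\cdot\hat w)$ for all $w\in\mathcal X$. So $f$ is sign-representable, and so are $g$ and $h$. □

**Lemma 6** (Reduction to the plane). Let $p\ge2$, and suppose that there is a crossing. Then every point is a crossing, and $f,g,h$ are real-analytic with $df\wedge dg\ne0$.

Let $a(s)$ be the affine function with unit coefficient norm that has the sign of $f-s$, and define $b(t)$ likewise for $g$. These curves are analytic. The equations of all walls span a three-dimensional space $W$, and at each $x$,

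$$W=\operatorname{span}\{a(s),\dot a(s),b(t)\},\qquad \dot a(s)(x)\ne0,\qquad (s,t)=(f(x),g(x)). \tag{12}$$

Finally, $W$ has a basis $\ell_1,\ell_2,\ell_3$ with $\ell_3>0$. The functions $f,g,h$ are obtained by composing $T=(\ell_1/\ell_3,\ell_2/\ell_3)$ with sign-representable functions on the open convex set $T(\mathcal X)\subset\mathbb R^2$.

*Proof.* Let $x$ be a crossing, with walls $H_f$ and $H_g$. Points of $H_f\cap H_g$ are crossings. Any other point lies in a plane through $x$ complementary to $H_f\cap H_g$. By Lemmas 1(d) and 4, it is a crossing too. Lemma 2 then shows that $a(s)$ is defined on the open interval $f(\mathcal X)$.

Choose $p$ affinely independent points $z_i$ on a wall of $f$, and a transversal line through each. Each line lies in a plane in which $z_i$ is a crossing. By Lemma 3, the point $z_i(s)$ of the line at which $f=s$ is $C^2$ in $s$, with nonzero velocity. So $a$ is $C^2$, and differentiating $a(s)(z_1(s))=0$ gives $\dot a(s)(z_1)\ne0$. Since $z_1$ was arbitrary, $f$ is $C^2$ with $df\ne0$. The same holds for $g$ and $h$.

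Let $c$ be the corresponding curve for $h$. The identity $df+dg+dh=0$ reads

$$\lambda_1(x)\,a(f(x))+\lambda_2(x)\,b(g(x))+\lambda_3(x)\,c(h(x))=0,$$

where the $\lambda_i$ are nonvanishing $C^1$ functions. Differentiate in a direction with $h'=0$ and $f'=-g'\ne0$. This gives $\lambda_1\dot a-\lambda_2\dot b\in\operatorname{span}\{a,b\}$. Hence

$$W(s,t):=\operatorname{span}\{a,\dot a,b\}=\operatorname{span}\{a,b,\dot b\}.$$

This space contains $c$. It has dimension three, because $a$ and $b$ vanish at $x$ and $\dot a$ does not.

Since $\dot b\in W(s,t)$, the first description shows that $W(s,t)$ is locally independent of $t$. The second shows that it is locally independent of $s$. The range of $(f,g)$ is open and connected, so $W(s,t)$ is a constant space $W$.

Let $\phi$ be a basis of $W$. The set $\phi(\mathcal X)$ is convex and relatively open, and it misses $0$ by (12). So some member $\ell_3$ of $W$ is positive on $\mathcal X$. The cone over $\phi(\mathcal X)$ is open and convex, and hence so is $T(\mathcal X)$. Since $a(s)/\ell_3$ is an affine function of $T$, the function $f$ factors as claimed, and so do $g$ and $h$. Analyticity follows from Lemma 5(a) and the implicit function theorem. □

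## B Proofs of the main results

### B.1 Proof of Proposition 1

If some $u_{jk}$ were nonconstant on a wall $H$, its restriction to $H$ would have a wall. By Lemma 1(d), the model would be crossing. Local constancy off the walls is Lemma 1(a).

In case 1, the two walls through the point are orthogonal to the two gradients, so they are distinct. In case 2, each two of the three regions are strictly separated by a wall through the common point. One hyperplane cannot separate all three pairs. □

### B.2 Proof of Theorem 1

Apply Lemmas 6 and 5(a) to $u_{12},u_{23},u_{31}$. This shows that a crossing model is cubic. Conversely, a cubic model satisfies Definition 1 by (5), and its distinct roots give distinct walls through each point. Lemma 5(b), applied on $T(\mathcal X)$, shows that every admissible pair occurs. By (4) and (11), each gradient is determined by $P$ and the corresponding root, which gives uniqueness. □

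### B.3 Proof of Theorem 2

Call a triple of labels *crossing* if its three log-odds have a crossing.

*Step 1: crossing triples.* Suppose that distinct walls of two pairs meet at $x$. If the pairs share a label, they form a crossing triple. Otherwise call them $\{1,2\}$ and $\{3,4\}$. Since $u_{12}=u_{13}+u_{32}$, one of $u_{13},u_{32}$ has a wall through $x$. That wall differs from one of the first two, so again there is a crossing triple.

Let $\{i,j,l\}$ be a crossing triple, and let $k$ be another label. The nonconstant function $u_{ik}$ has a wall. At any point of it, the walls of $u_{ij}$ and $u_{il}$ are distinct. So $\{i,j,k\}$ or $\{i,l,k\}$ is crossing. This holds for each choice of $i$. Hence at least two of the three triples formed with $k$ are crossing, and $du_{ik}$ never vanishes.

*Step 2: in a crossing triple, the wall equations of each pair span only two dimensions.* Let the triple be $\{1,2,3\}$, and let $4$ be another label. Choose a generic plane $E$ through a point $x$, so that all crossing triples remain crossing on $E$. We work on $E$, and write $P_{ijl}$ for the cubic of $(u_{ij},u_{jl},u_{li})$.

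Let $q_k=\nabla u_{k1}(x)\in\mathbb R^2$. The points $q_1,q_2,q_3$ form a triangle. By Step 1, $q_4$ is not one of its vertices. Let $(\lambda_1,\lambda_2,\lambda_3)$ be the barycentric coordinates of $q_4$. For $\{i,j,l\}=\{1,2,3\}$, call the pair $\{i,j\}$ *exceptional* if $\lambda_l=0$ or $(\lambda_i,\lambda_j,\lambda_l)=(1,1,-1)$. At most one pair is exceptional.

Let $\{i,j\}$ be another pair. Since $\lambda_l\ne0$, the triple $\{i,j,4\}$ is crossing. The wall curve $\theta$ of $u_{ij}$ then solves (4) for both $P_{ijl}$ and $P_{ij4}$. Their difference $Q$ satisfies

$$\nabla Q(\theta)\times\theta=0,\qquad\nabla Q(\theta)\cdot\theta=3Q(\theta)=0 .$$

So $Q$ is singular along the whole curve.

Suppose that $Q=0$. Uniqueness of the splitting gives $\{q_j-q_l,\,q_l-q_i\}=\{q_j-q_4,\,q_4-q_i\}$. Then $q_4=q_l$ or $q_4=q_i+q_j-q_l$, and both have been excluded. Thus $Q\ne0$. A nonzero cubic with infinitely many projective singular points has a repeated real linear factor, and this factor vanishes at all of them. Hence $\theta$ lies in a two-dimensional subspace.

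Two of the three wall curves therefore lie in two-dimensional subspaces, which are distinct by (12). So $P_{123}$ is a product of three real linear forms. Each form accounts for one of the three simple roots at each point. The third curve thus lies in the kernel of the third form.

By (12), restriction to $E$ is injective on $W$. By analyticity, the conclusion extends to all levels on $\mathcal X$. We obtain three distinct two-dimensional subspaces $\Pi_{12},\Pi_{23},\Pi_{31}\subset W$.

*Step 3: each crossing triple has the form (1) or (2).* By (12), a nonzero member of $\Pi_{jk}$ that vanishes at $X$ defines the wall of $u_{jk}$ through $X$. So a nonzero member of two of these subspaces has no zero in $\mathcal X$, and we may take it positive. There are two cases.

- The three subspaces share a member $\ell_0>0$. They then give three distinct lines in $W/\mathbb R\ell_0$. Choose $m_{jk}\in\Pi_{jk}\setminus\mathbb R\ell_0$ with zero sum, and put $v_{jk}=m_{jk}/\ell_0$.
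- Otherwise, $\Pi_{jk}=\operatorname{span}\{\ell_j,\ell_k\}$ with $\ell_1,\ell_2,\ell_3>0$. Put $v_{jk}=\log(\ell_j/\ell_k)$.

In both cases, $v_{jk}$ has the same level sets as $u_{jk}$ and a nonvanishing differential. Thus $du_{jk}=\gamma_{jk}\,dv_{jk}$ for functions $\gamma_{jk}$. Both triples of differentials sum to zero, and $dv_{12},dv_{23}$ are independent, so the $\gamma_{jk}$ equal one function $\gamma$. Exterior differentiation gives $d\gamma\wedge dv_{12}=d\gamma\wedge dv_{23}=0$. So $\gamma$ is a nonzero constant. Absorbing constants into the affine functions gives (1) or (2).

*Step 4: the triples agree.* Regard a nonconstant function $u=m/\ell_0$ or $u=\gamma\log(\ell/\ell')$ as a function of its wall. The wall is a point of a projective line of affine functions, and $du$ extends to a rational differential on that line. In the first case, it has one double pole, at $\ell_0$. In the second, it has simple poles at $\ell$ and $\ell'$, with residues $\gamma$ and $-\gamma$. These poles and residues are determined by $u$.

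Fix a crossing triple $\{1,2,3\}$ and another label $k$. By Step 1, we may assume that $\{1,2,k\}$ and $\{1,3,k\}$ are crossing.

If $\{1,2,3\}$ has the form (1), then so does $\{1,2,k\}$, with the same $\ell_0$. Hence $\ell_0u_{1k}$ is affine.

If $\{1,2,3\}$ has the form (2), then the triple $\{1,2,k\}$ gives

$$u_{1k}=\gamma\log(\ell_1/m)\qquad\text{or}\qquad u_{1k}=-\gamma\log(\ell_2/m)$$

for a positive affine function $m$. The triple $\{1,3,k\}$ gives the same alternatives with $\ell_3$ in place of $\ell_2$. The second alternative cannot hold both times, since the pole with residue $-\gamma$ would be both $\ell_2$ and $\ell_3$. So the first holds, and we set $\ell_k=m$. □

### B.4 Proof of Corollary 1

In (1), normalize $\ell_1=0$. In each family, $\mu$ is an analytic function of $K$ defining affine functions. By (3) and Lemma 6, their span is the span of the wall equations. It therefore has a basis in $\mathcal F(r,s_1,s_2)$. By (3) and (5), the coefficients of a wall can be taken analytic in $t$. Each coefficient vanishes identically or on a discrete set. □

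### B.5 Proof of Proposition 2

*Approximation.* The function $\bar u_{jk}$ is within $2/n$ of $u_{jk}$ truncated to $[-n,n]$. Truncation changes $\nu_j=(1+\sum_{k\ne j}e^{u_{kj}})^{-1}$ by at most $Ke^{-n}$. Rounding then multiplies it by a factor in $[e^{-2/n},e^{2/n}]$. Since $K\le n$, the total error is $O(1/n)$, and normalization at most doubles it.

*Counting.* We use Warren's (1968) bound, in the form given by Goldberg and Jerrum (1995). It implies that $M$ real polynomials of degree at most $D\ge1$ in $q$ variables have at most $(8eDM)^q$ sign patterns in $\{-1,0,1\}^M$.

By (3) and Lemma 6, each of the $K$ defining affine functions is a sum of at most three members of $\mathcal F(r,s_1,s_2)$. There are at most $d^{3K(s_1+s_2)}$ choices of supports. Given the supports, write each coefficient matrix as $UV^\top$. The defining functions then have degree at most two in $O(Kr(s_1+s_2))$ parameters.

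It suffices to express the signs in (6) by polynomials of degree $n^{O(1)}$, using $O(1)$ further real parameters and $n^{O(1)}$ further discrete choices.

For $K\ge4$, take $\tau_{jk}=0$ and use (3). In the power case, the polynomial at level $i/n$ is $\gamma(\rho^{n^2}\ell_j-\rho^{n^2+i}\ell_k)$, where $\rho=e^{1/(n\gamma)}$ is treated as a new parameter.

For $K=3$, index the pairs $12,23,31$ by $e=1,2,3$. Define

$$a*b=(\nabla P(b)\cdot a)\,a-(\nabla P(a)\cdot b)\,b .$$

This is homogeneous of degree two in each of $a$ and $b$. If $P(a)=P(b)=0$, then

$$P(\xi a+\eta b)=\xi\eta\,\big(\xi\,\nabla P(a)\cdot b+\eta\,\nabla P(b)\cdot a\big),$$

so $a*b$ is the third root in the plane spanned by $a$ and $b$.

Thus $\theta_1(s)*\theta_2(t)$ is a nonzero multiple of $\theta_3(-s-t)$ on the open range of $(u_1,u_2)$. By analytic continuation, it is a multiple for all $(s,t)\in\mathbb R^2$, and the multiple is nonzero off a null set. The same holds cyclically.

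Fix $X_0\in\mathcal X$. Choose generic offsets with $\tau_1+\tau_2+\tau_3=0$. Then all these multiples are nonzero on the grids $\tau_e+\mathbb Z/n$, and $u_e(X_0)$ is not on its grid.

Every integer $i$ with $|i|\le2^{m+1}$ equals $-j-k$ for integers with $|j|,|k|\le2^m$. By induction, for $|i|\le2^m$, the vector $\theta_e(\tau_e+i/n)$ is a nonzero multiple of a fixed polynomial map $\Theta_{e,i}$. Its variables are the ten coefficients of $P$ and the nine vectors with $|i|\le1$. Its degree is at most $5^m$, since $4\cdot5^m+1\le5^{m+1}$. For $|i|\le n^2$, the degree is $O(n^6)$.

If $t=\tau_e+i/n$ lies in the range of $u_e$, then (5) gives

$$\operatorname{sign}(u_e(X)-t)=\operatorname{sign}(u_e(X_0)-t)\cdot\operatorname{sign}\big[(\Theta_{e,i}\cdot\phi(X))(\Theta_{e,i}\cdot\phi(X_0))\big].$$

If $t$ lies outside the range, the left side does not depend on $X$. It remains to record the positions of $\inf u_e$, $u_e(X_0)$ and $\sup u_e$ among the levels with $|i|\le n^2$. This adds $n^{O(1)}$ choices. □

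### B.6 Proof of Theorem 3

*Upper bound.* Let $L$ be the population version of (7), and let $\Delta=\sup_{\nu\in\mathcal G}|L_n(\nu)-L(\nu)|$. The contribution of each observation to (7) lies in $[-1,1]$. Given the sample, these contributions form at most $\Gamma^3$ distinct vectors. Symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\Delta\le2\sqrt{2\log(2\Gamma^3)/n}.$$

For $\nu\in\mathcal G$, we have $L(\nu)\le\frac12\|\nu-\mu\|_1$. Taking $(\nu',\nu'')=(\hat\mu,\nu)$ in the definition of $L$ gives

$$\|\hat\mu-\nu\|_1\le2L(\hat\mu)+2L(\nu)\le4L(\nu)+4\Delta+2/n .$$

Hence $\|\hat\mu-\mu\|_1\le3\|\nu-\mu\|_1+4\Delta+2/n$. By dominated convergence, the countable subset chosen in Section 4 is dense in $\mathcal M$ under $\|\cdot\|_1$. Proposition 2 completes the bound.

*Lower bound.* Assume $s_2\ge s_1$ by symmetry, and let $q=rs_2\ge2$. Let $E_1,\dots,E_q$ be the basis matrices of an $r\times s_2$ block. Take $\mathbb P_X$ uniform on the points $X_0+\eta E_a$, where $X_0\in\mathcal X$ and $\eta>0$ is small.

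Consider $\mu_k\propto\exp\langle B_k,X-X_0\rangle$ with each $B_k$ supported on the block. These functions realize arbitrary positive probability vectors at the $q$ design points. For generic $(B_k)$, they belong to $\mathcal M$ by Proposition 1. The risk of an estimator is continuous in $(B_k)$, so we may allow all $(B_k)$.

At the $a$-th design point, give labels $2i-1$ and $2i$ the probabilities $(1\pm\epsilon\sigma_{a,i})/K$, where $\sigma_{a,i}\in\{-1,1\}$ and $i\le\lfloor K/2\rfloor$. Give any remaining label the probability $1/K$. Set $\epsilon=\min\{1/2,\sqrt{qK/(8n)}\}$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $8n\epsilon^2/(qK)\le1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every rule for estimating $\sigma$ misjudges a constant fraction of the signs in expectation, for some $\sigma$. Apply this to the signs of $\tilde\mu_{2i-1}-\tilde\mu_{2i}$. Each error contributes at least $2\epsilon/(qK)$ to $\|\tilde\mu-\mu\|_1$. The risk is therefore $\gtrsim\epsilon$. □
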